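# A Sharp Tradeoff Between Background Information and Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much a given amount of background information can be worth to a learner. Natarajan showed that a short "theory" about the target function does not enlarge the class of families learnable from polynomially many examples. We replace this polynomial equivalence by a sharp inequality, valid for functions with any number of values. If a family has optimal leave-one-out mistake bound $\mu$, then a theory that lowers the bound to $r$ needs at least $2\mu(1-H(r/2\mu))$ bits, where $H$ is the binary entropy. From this we obtain the worst-case number of random examples needed to do without a $b$-bit theory that reduces the dimension to $d$. The leading constant is exact for every ratio of $b$ to $d$.

## 1. Introduction

The subject of this paper is learning with the help of a teacher who supplies a short string of background information, called a theory, along with examples of an unknown function. The model is due to [Natarajan 1987], whose main result (Theorem 5 there) says that a family learnable from polynomially many examples and a theory of polynomial length is already learnable in the sense of [Valiant 1984]. That result leaves open the rate at which bits of theory can be traded for examples.

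Later work gives the rate up to constant factors. The dimension of [Daniely and Shalev-Shwartz 2014], or DS dimension, characterizes the learnability of general functions [Brukhim et al. 2022]. Building on [Hanneke et al. 2026], [Pabbaraju 2026] showed that the number of examples needed is linear in it. Suppose that a $b$-bit theory reduces this dimension to $d$. A learner can try every theory and test the results on fresh examples, so $O((d+b)/\epsilon)$ examples suffice for error $\epsilon$.

A constant factor is a large uncertainty here, since it cannot distinguish a theory that saves nine tenths of the examples from one that saves none. The two usual arguments do not give the exact rate. The first bounds the dimension of the whole family by counting, as in [Sauer 1972]. It loses a factor of two, because a single bit can halve the dimension. The second holds out a fraction $\alpha$ of the sample to choose a theory. If $r$ is the leave-one-out mistake bound with the theory, this adds mistakes of order $\alpha r+\sqrt{rb/\alpha}+b/\alpha$, which is at best of order $r^{2/3}b^{1/3}+b$.

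Our main result closes the gap. Let $\Phi(r,b)$ be the solution $\varphi\ge r$ of

$$2\varphi\,\bigl(1-H(r/2\varphi)\bigr)=b.$$

We show that, for every family and every theory, the mistake bound without the theory is at most

$$\Phi(r,b)\le r+\sqrt{rb\ln 2}+b\ln 2,$$

and that $\Phi$ is best possible up to a logarithmic number of bits. For theories of varying length, a corresponding bound holds target by target. The main tool is a new inequality on random restrictions of a family.

We then turn to random examples. We show that $(1+o(1))\Phi(d,b)/\epsilon$ examples always suffice without the theory, and we exhibit a boolean family that needs this many. For $b=0$ and expected error, the sharp constant goes back to [Haussler et al. 1994, Li et al. 2001]. Our contribution is the dependence on $b$.

The closest relatives of our bound come from prediction with expert advice. The expression in Theorem 3(a) is the one obtained for on-line prediction in [Vovk 1990, Cesa-Bianchi et al. 1997]. Those arguments require on-line mistake bounds, which can be arbitrarily large even when the leave-one-out bound is 1. Leave-one-out inequalities appear in [Qian and Xu 2026], and with a square-root excess in [Mathiasen et al. 2026, Gao and Qian 2026]. These compete with the best fixed function in a class. Here the competitors are learners, each retrained whenever a different example is left out.

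Our results concern information only. We make no claim about running time.

## 2. Preliminaries

Let $X$ and $Y$ be finite sets. A *family* $F$ is a nonempty set of functions from $X$ to $Y$. The bounds of Theorems 3 and 5 do not depend on $|X|$ or $|Y|$. We write $\log$ for the logarithm to base 2.

In *Framework 1*, a learner receives examples $(x,f(x))$ of an unknown $f\in F$, with the points drawn independently from an unknown distribution $P$. It may toss coins, and it outputs any function $g:X\to Y$. The *error* of $g$ is $P(g\ne f)$. Let $m_F(\epsilon,\delta)$ be the least number of examples with which some learner attains error at most $\epsilon$ with probability at least $1-\delta$, for all $f$ and $P$.

In *Framework 2*, the learner also receives $T(f)$, where the *theory* $T$ is a fixed map from $F$ to binary strings. The nonempty sets $F_t=\{f\mid T(f)=t\}$ are the *components* of $T$. We call $T$ *prefix-free* if none of its values is a proper prefix of another. In that case $\sum_t2^{-|t|}\le1$. A *$b$-bit theory* is one whose values all have length $b$. Strings of length at most $b$ can be recoded in exactly $b+1$ bits.

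Natarajan considers a sequence of families $F^{(n)}$ with $X=Y=\{0,1\}^n$, and puts $\dim(F^{(n)})=\log|F^{(n)}|/(2n)$. He requires the output to belong to the family, which makes no difference at the level of polynomial bounds (see Section 3.2).

**Theorem 1** [Natarajan 1987]**:** The following are equivalent.

(a) The sequence is learnable in Framework 2 with polynomially many examples and theories of polynomial length.

(b) It is learnable in Framework 1 with polynomially many examples.

(c) $\dim(F^{(n)})$ is polynomially bounded.

For $I\subseteq X$, let $F[I]$ be the set of restrictions to $I$ of the members of $F$. Let $W\subseteq Y^I$ be nonempty. For $i\in I$, an *$i$-line* of $W$ is a maximal subset whose members agree outside $i$. The $i$-lines partition $W$. The *density* of $W$ is

$$\operatorname{den}(W)=\frac1{|W|}\sum_{L}(|L|-1)=\frac1{|W|}\sum_{i\in I}\bigl(|W|-|W[I-i]|\bigr),$$

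where $L$ runs over the lines in all directions. Define

$$\mu(F)=\max\{\operatorname{den}(W)\mid I\subseteq X,\ \emptyset\ne W\subseteq F[I]\}.$$

Passing to a subfamily or a restriction cannot increase $\mu$.

A set $W$ is a *pseudo-cube* if each of its lines has at least two members. The *DS dimension* $\operatorname{ds}(F)$ is the largest $|I|$ for which $F[I]$ contains a pseudo-cube. For boolean families it is the Vapnik-Chervonenkis (VC) dimension.

**Theorem 2:** $\operatorname{ds}(F)/2\le\mu(F)\le\operatorname{ds}(F)$.

**Proof:** In a pseudo-cube each direction contributes at least $1/2$ to the density. The second inequality is Theorem 1 of [Pabbaraju 2026]. Its boolean case is due to [Haussler et al. 1994]. •

A *predictor* takes a set of examples and a query point and makes a random guess at the value there. If the query occurs among the examples, it returns the given value. Its *(leave-one-out) mistake bound* on $f$ is

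$$\max_{I\subseteq X}\ \sum_{i\in I}\Pr[\text{given } f \text{ on } I-i,\text{ it guesses } f(i) \text{ wrongly}].$$

The next lemma is a target-by-target form of the characterization in [Asilis et al. 2024].

**Lemma 1:** Let $M:F\to[0,\infty)$. For $w\in F[I]$, let $M_I(w)$ be the least $M(f)$ over the $f\in F$ that restrict to $w$. Some predictor has mistake bound at most $M(f)$ on every $f\in F$ if and only if

$$|W|\operatorname{den}(W)\le\sum_{w\in W}M_I(w)\quad\text{for all } I \text{ and all nonempty } W\subseteq F[I].\tag{1}$$

In particular, $\mu(F)$ is the optimal worst-case mistake bound for $F$.

**Proof:** Examples on $I-i$ and the query $i$ determine $I$ and an $i$-line $L$ of $F[I]$. A guess that matches no member of $L$ is useless. So a predictor amounts to a distribution $q_L$ on each line, chosen separately for each $I$. Its expected number of mistakes on $w$ is $\sum_{L\ni w}(1-q_L(w))$. Summed over $w\in W$, this is at least $|W|\operatorname{den}(W)$. Hence (1) is necessary.

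Assume (1) and fix $I$. Given a distribution $\lambda$ on $F[I]$, let each $q_L$ select a heaviest member of $L$. With $W_s=\{w\mid\lambda(w)>s\}$, the $\lambda$-average number of mistakes is

$$\int_0^\infty\sum_L\max(|L\cap W_s|-1,0)\,ds\le\int_0^\infty\sum_{w\in W_s}M_I(w)\,ds=\sum_w\lambda(w)M_I(w).$$

By the minimax theorem, one choice of the $q_L$ makes at most $M_I(w)$ expected mistakes on every $w$. •

Lastly, we record some properties of $\Phi$. The function $G_r(\varphi)=2\varphi(1-H(r/2\varphi))$ vanishes at $\varphi=r$, with the convention $G_0(0)=0$. For $\varphi>r$ its derivative is $2\log(2-r/\varphi)\in(0,2]$, and it tends to infinity. Thus $\Phi(r,b)=G_r^{-1}(b)$ is well defined. Pinsker's inequality $1-H(\frac12-u)\ge2u^2/\ln2$ gives $G_r(\varphi)\ge(\varphi-r)^2/(\varphi\ln2)$. These facts yield

$$r+b/2\le\Phi(r,b)\le r+\sqrt{rb\ln2}+b\ln2.\tag{2}$$

## 3. Predicting Without the Theory

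A predictor that is told $t$ can attain the mistake bound $\mu(F_t)$ and no better. We ask how close one can come without being told $t$.

The difficulty is that density does not add up over a union, since a line may join members of different components. We therefore work with the number of restrictions to a random set of points. We show that a sparse family retains many restrictions, while a dense one has a subfamily that retains few.

### 3.1 Examples Against Background Information

Fix $0<\gamma<1$ and put

$$c=2\log\frac2{1+\gamma}.$$

Given $I$, let $U$ be a random subset containing each point of $I$ independently with probability $\gamma$.

**Lemma 2:** For nonempty $V\subseteq Y^I$, we have $\mathbf E|V[U]|\ge\gamma^{\mu(V)}|V|$.

**Proof:** Let $N(\gamma)=\mathbf E|V[U]|$. Differentiating one coordinate at a time (the Margulis-Russo formula) gives

$$\gamma N'(\gamma)=\mathbf E\sum_{i\in U}\bigl(|V[U]|-|V[U-i]|\bigr)=\mathbf E\bigl[\,|V[U]|\operatorname{den}(V[U])\bigr]\le\mu(V)N(\gamma).$$

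Hence $N(\gamma)\gamma^{-\mu(V)}$ is nonincreasing on $(0,1]$. Its value at 1 is $|V|$. •

Now give the members of a set $W\subseteq Y^I$ positive weights. Let $p_i(w)$ be the weight of $w$ divided by the total weight of the $i$-line through $w$. Such proportional shares also appear in the Bayesian predictor of [Asilis et al. 2024]. Define

$$\operatorname{cost}(w)=-\sum_{i\in I}\log\bigl(\gamma+(1-\gamma)p_i(w)\bigr).$$

**Lemma 3:** For any positive weights, $\mathbf E|W[U]|\le\sum_{w\in W}2^{-\operatorname{cost}(w)}$.

**Proof:** Fix $U$, and let $C$ be the set of members of $W$ having one given restriction in $W[U]$. For $i\notin U$, every $i$-line that meets $C$ lies in $C$. Draw $w\in C$ with probability $q(w)$ proportional to its weight. Then $p_i(w)$ is the conditional probability of $w(i)$ given the other coordinates, for each $i\notin U$. Writing $\operatorname{Ent}$ for Shannon entropy, Jensen's inequality gives

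$$\log\sum_{w\in C}\prod_{i\notin U}p_i(w)\ge\sum_{w\in C}q(w)\log\frac{\prod_{i\notin U}p_i(w)}{q(w)}=\operatorname{Ent}(w)-\sum_{i\notin U}\operatorname{Ent}\bigl(w(i)\mid w(j),\,j\ne i\bigr).$$

The right side is nonnegative, by the chain rule and because conditioning cannot increase entropy. (This is the inequality of [Han 1978].) Summing over the sets $C$, we get

$$|W[U]|\le\sum_{w\in W}\prod_{i\notin U}p_i(w).$$

The expectation of each product over $U$ is $2^{-\operatorname{cost}(w)}$. •

High density makes the cost large on average. That alone is not enough, because the sum in Lemma 3 is dominated by the members of least cost. The next lemma, which is the key step, evens out the costs by adjusting weights, somewhat as prices are adjusted in an auction.

**Lemma 4:** Let $W_0\subseteq Y^I$ be nonempty, and let $a:W_0\to\mathbb R$ satisfy

$$\sum_{w\in W_0}a(w)<c\,|W_0|\operatorname{den}(W_0).$$

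Then some nonempty $W\subseteq W_0$ satisfies

$$\mathbf E|W[U]|<\sum_{w\in W}2^{-a(w)}.$$

**Proof:** We first bound the total cost.

**Claim 1:** For any positive weights on $W_0$, the total cost is at least $c\,|W_0|\operatorname{den}(W_0)$.

To see this, let $\psi(u)=-\log(1-(1-\gamma)u)$. This function is convex on $[0,1]$, with $\psi(0)=0$ and $\psi(1/2)=c/2$. Hence $\psi(u)\ge cu$ for $u\ge1/2$. The shares on an $i$-line $L$ sum to 1. If $|L|=k\ge2$, the line therefore contributes

$$\sum_{w\in L}\psi(1-p_i(w))\ge k\,\psi(1-1/k)\ge c(k-1).$$

A line with one member contributes 0. Summing over the lines proves the claim.

Choose $\sigma>0$ such that $\sum_{w\in W_0}(a(w)+2\sigma)\le c\,|W_0|\operatorname{den}(W_0)$. By Claim 1,

$$\text{for any positive weights, some } w\in W_0 \text{ has } \operatorname{cost}(w)\ge a(w)+2\sigma.\tag{3}$$

Call $w$ *cheap* if $\operatorname{cost}(w)<a(w)+\sigma$. Start with all weights equal to 1 and perform infinitely many rounds. In each round, multiply the weights of all currently cheap members by $\theta=2^{-\sigma/(|I|+1)}$.

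Consider one round. No line gains weight. If $w$ is not cheap, its weight is unchanged, so its shares do not fall and its cost does not rise. If $w$ is cheap, each of its shares is multiplied by at least $\theta$, and so is each factor $\gamma+(1-\gamma)p_i(w)$. Its cost then rises by at most $\sigma$ and stays below $a(w)+2\sigma$.

By induction, a member that has once been cheap has cost below $a(w)+2\sigma$ from then on. Since $W_0$ is finite, (3) shows that some member is never cheap.

Let $W$ be the set of members that are cheap in only finitely many rounds. We have just seen that $W$ is nonempty. The weights on $W$ are eventually constant and positive, and all other weights tend to 0. So for $w\in W$, each share tends to the share computed within $W$ alone, using the final weights. The cost of $w$ is eventually at least $a(w)+\sigma$, and in the limit the same holds for its cost within $W$. Lemma 3, applied to $W$, gives

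$$\mathbf E|W[U]|\le2^{-\sigma}\sum_{w\in W}2^{-a(w)}.\quad\bullet$$

These lemmas lead to the main theorem.

**Theorem 3:** Let $F$ be any family.

(a) Let $T$ be a prefix-free theory for $F$, and let $0<\gamma<1$. There is a predictor that does not receive $T(f)$ and whose mistake bound, for every $t$ and every $f\in F_t$, is at most

$$\frac{|t|+\mu(F_t)\log(1/\gamma)}{2\log\bigl(2/(1+\gamma)\bigr)}.$$

(b) If $F$ has a $b$-bit theory with $\mu(F_t)\le r$ for all $t$, then $\mu(F)\le\Phi(r,b)$. Equivalently, if $\mu=\mu(F)>r$, then

$$b\ge2\mu\bigl(1-H(r/2\mu)\bigr).$$

**Proof:** (Part (a)) Let $M(f)$ be the stated bound, and suppose that (1) fails for some $W_0\subseteq F[I]$. For each $w\in W_0$, choose an extension $f$ attaining $M_I(w)$, and put $t(w)=T(f)$. Lemma 4 applies with

$$a(w)=cM_I(w)=|t(w)|+\mu(F_{t(w)})\log(1/\gamma).$$

Let $W$ be the set it provides, and let $W_t=\{w\in W\mid t(w)=t\}$. Then

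$$\mathbf E|W[U]|<\sum_t2^{-|t|}\,\gamma^{\mu(F_t)}|W_t|.$$

Each nonempty $W_t$ lies in $F_t[I]$, so $\mu(W_t)\le\mu(F_t)$. By Lemma 2,

$$\gamma^{\mu(F_t)}|W_t|\le\mathbf E|W_t[U]|\le\mathbf E|W[U]|.$$

Since $\sum_t2^{-|t|}\le1$, we obtain $\mathbf E|W[U]|<\mathbf E|W[U]|$, a contradiction. Thus (1) holds, and Lemma 1 supplies the predictor.

(Part (b)) We may assume $\mu>r$. By part (a) and Lemma 1, for every $\gamma\in(0,1)$,

$$b\ge2\mu\log\frac2{1+\gamma}+r\log\gamma.$$

If $r=0$, let $\gamma\to0$. Otherwise put $\rho=r/2\mu<1/2$ and $\gamma=\rho/(1-\rho)$. The right side becomes

$$2\mu\bigl(1+(1-\rho)\log(1-\rho)+\rho\log\rho\bigr)=2\mu(1-H(\rho)).\quad\bullet$$

Part (b) extends to infinite $X$ and $Y$ if $\mu$ is defined as a supremum over finite $I$ and finite $W$. One applies it to each such $W$.

### 3.2 Consequences and Tightness

**Corollary:**

(a) A $b$-bit theory that saves a fraction $\eta$ of the optimal mistake bound has $b\ge\eta^2\mu(F)/\ln2$.

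(b) If every component of a $b$-bit theory has DS dimension at most $d$, then $\mu(F)\le\Phi(d,b)$ and $\operatorname{ds}(F)\le2\Phi(d,b)$.

**Proof:** For (a), put $r=(1-\eta)\mu(F)$ and use the lower bound on $G_r$ from Section 2. For (b), use both inequalities of Theorem 2. •

For boolean families, the bound on the dimension in (b) is the classical consequence of Sauer's lemma. That route gives only $\mu(F)\le2\Phi(d,b)$.

Theorem 3 also recovers Theorem 1. Suppose that $m$ examples and a $b$-bit theory suffice for $F=F^{(n)}$ at $\epsilon=\delta=1/9$. Then every component has DS dimension at most $2m$. Otherwise, take a pseudo-cube on more than $2m$ points, with the distribution and the target both uniform. A test point is unseen with probability above $1/2$, and is then guessed wrongly with probability at least $1/2$. The expected error exceeds $1/4>2/9$, which is impossible.

Hence $\mu(F)\le\Phi(2m,b)$. Lemma 2 with $\gamma=2^{-2n}$ gives

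$$\gamma^{\mu(F)}|F|\le\mathbf E\,|Y|^{|U|}\le(1+\gamma|Y|)^{|X|}\le e.$$

So $\dim(F)\le\Phi(2m,b)+1$. When this is polynomial, returning any consistent member of $F$ learns from polynomially many examples, by the usual union bound.

We next show that the bound on $b$ in Theorem 3(b) cannot be raised by more than a logarithmic term. The construction is the standard random covering code.

**Theorem 4:** Let $D\ge1$ and $0\le r\le D/2$ be integers. The family $F=\{0,1\}^D$ has $\mu(F)=D/2$. It has a $b$-bit theory with $\mu(F_t)\le r$ for all $t$, where

$$b\le D\bigl(1-H(r/D)\bigr)+2\log(D+1)+1.$$

**Proof:** In a boolean family each direction contributes at most $1/2$ to the density, with equality for the whole cube. Thus $\mu(F)=D/2$.

A Hamming ball of radius $r$ has $v\ge2^{DH(r/D)}/(D+1)$ members. Choose $\lceil D2^D/v\rceil$ centres at random. The expected number of uncovered members of $F$ is at most $2^De^{-D}<1$. So at most $(D+1)^2\,2^{D(1-H(r/D))}$ balls cover $F$. Let $T(f)$ name a ball containing $f$. A ball has VC dimension $r$, so $\mu(F_t)\le r$ by Theorem 2. •

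## 4. Learning from Random Examples

In this section we return to Framework 1 and show that $\Phi$ gives the exact worst-case price of doing without the theory. The cube of Theorem 4 does not give a matching lower bound here, because random examples repeat its points. We use a family on a much larger domain.

Let $m^*(d,b,\epsilon,\delta)$ be the supremum of $m_F(\epsilon,\delta)$ over all families $F$ having a $b$-bit theory whose components have DS dimension at most $d$.

**Theorem 5:** As $d+b\to\infty$,

$$m^*(d,b,\epsilon,\delta)=(1+o(1))\,\frac{\Phi(d,b)}{\epsilon},$$

uniformly in $0<\epsilon\le1/3$, provided that $\delta\le1/2$ and $\log(1/\delta)=o(d+b)$. The lower bound is attained by boolean families.

**Proof:** By (2), $\Phi(d,b)\ge(d+b)/2$. The theorem follows from the Corollary and the two claims below, on letting $d+b\to\infty$ and then $\kappa\to0$. •

The first claim converts a mistake bound into a learner without losing the leading constant. It uses the forward and backward martingales of [Aden-Ali et al. 2023], followed by validation as in [Haussler et al. 1994, Pabbaraju 2026].

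**Claim 2:** There is an absolute constant $C$ such that, for $\kappa,\epsilon\in(0,1]$ and $0<\delta\le1/2$,

$$m_F(\epsilon,\delta)\le\frac{(1+\kappa)^4\mu(F)+C\kappa^{-2}\ln(2/\kappa\delta)}{\epsilon}.$$

**Proof:** Fix a predictor with mistake bound $\mu=\mu(F)$. Put

$$\epsilon'=\frac{\epsilon}{(1+\kappa)^4},\qquad m_0=\Bigl\lceil\frac\mu{\epsilon'}\Bigr\rceil,\qquad k=\Bigl\lceil\frac{2\ln(4/\delta)}{\kappa^2\epsilon'}\Bigr\rceil,\qquad N=\Bigl\lceil\frac{2\ln(4/\delta)}\kappa\Bigr\rceil,$$

and let $J=\{m_0+1,\dots,m_0+k\}$. The learner proceeds as follows.

1. Draw $m_0+k$ examples, at points $x_1,\dots,x_{m_0+k}$.
2. Form $N$ candidates independently. For each, choose $j\in J$ uniformly, and run the predictor at every point of $X$ using the first $j-1$ examples.
3. Draw $O(\kappa^{-2}\epsilon^{-1}\ln(4N/\delta))$ fresh examples, and output a candidate with the fewest errors on them.

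The number of examples is as claimed. For $j\in J$, let $\ell_j$ be the probability, over its coins, that the predictor errs at $x_j$ given the first $j-1$ examples. Let $R_j=\mathbf E[\ell_j\mid x_1,\dots,x_{j-1}]$ and $S=\sum_{j\in J}\ell_j$.

Condition on the multiset of the first $j$ points and on all later points. This fixes $\ell_i$ for $i>j$, and makes $x_j$ a uniform member of the multiset. Repeated points cause no mistakes, so the conditional mean of $\ell_j$ is at most $\mu/j\le\epsilon'$. Using $(1+\kappa)^\ell\le1+\kappa\ell$ for $\ell\in[0,1]$, and exposing the points from last to first, we get

$$\mathbf E(1+\kappa)^S\le e^{\kappa\epsilon'k}.$$

Using $(1+\kappa)^{-\ell}\le1-\kappa\ell/(1+\kappa)$, and exposing the points from first to last, we get

$$\mathbf E\Bigl[(1+\kappa)^{-S}\exp\Bigl(\frac\kappa{1+\kappa}\sum_{j\in J}R_j\Bigr)\Bigr]\le1.$$

Apply Markov's inequality to both variables and multiply the resulting bounds. With probability at least $1-\delta/2$,

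$$\frac\kappa{1+\kappa}\sum_{j\in J}R_j\le\kappa\epsilon'k+2\ln(4/\delta)\le(1+\kappa)\kappa\epsilon'k.$$

Fix a sample for which this holds. Each candidate has expected error $k^{-1}\sum_jR_j\le(1+\kappa)^2\epsilon'$. By Markov's inequality, its error is at most $\epsilon/(1+\kappa)\le(1-\kappa/2)\epsilon$ with probability at least $\kappa/2$. So some candidate is this good, except with probability $\delta/4$.

By the Chernoff bounds, except with probability $\delta/4$, that candidate errs on less than a fraction $(1-\kappa/4)\epsilon$ of the fresh examples, and every candidate of error above $\epsilon$ errs on more. The output then has error at most $\epsilon$. •

For the lower bound, we hide sparse noise in the graph of a polynomial, using the independence property behind [Shamir 1979]. We then mask the noise with a parity, and analyse the result by the collision argument of [Impagliazzo et al. 1989].

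**Claim 3:** For all integers $d,b\ge0$ with $d+b\ge1$, there is a boolean family with the following properties.

(a) It has a $b$-bit theory whose components have VC dimension at most $d$.

(b) Fix $0<\kappa\le1/6$, and let $0<\epsilon\le1/3$. Every Framework 1 learner using $m\le(1-2\kappa)^2(\Phi(d,b)-1)/\epsilon$ examples has, for some $f$ and $P$, probability $o(1)$ of attaining error at most $\epsilon$. Here $o(1)$ tends to 0 as $d+b\to\infty$, uniformly in $\epsilon$ and the learner.

**Proof:** (Part (a)) Put $D=\lfloor2\Phi(d,b)\rfloor$. By (2), $D\ge2d+b$. Since $G_d$ is increasing,

$$D\bigl(1-H(d/D)\bigr)\le b.\tag{4}$$

Let $K$ be a finite field with $|K|\ge D^3$, and let $X=\{*\}\cup(K\times K\times\{0,1\}^b)$. For $t\in\{0,1\}^b$ and a polynomial $p$ over $K$ of degree less than $d$, define

$$f_{t,p}(*)=0,\qquad f_{t,p}(u,s,v)=\langle t,v\rangle\oplus[\,s=p(u)\,].$$

The inner product is taken modulo 2, and the bracket is 1 when the equation holds and 0 otherwise. For $d=0$ the only polynomial is 0. The theory of $f_{t,p}$ is $t$.

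Adding a fixed function modulo 2 preserves shattering, so it suffices to consider $t=0$. Suppose $d+1$ points are shattered. Then they all lie on one graph $s=p(u)$. Their values of $u$ are distinct, since two points with the same $u$ and $s$ cannot be separated. Any $d$ of them determine $p$, so no graph omits exactly one. This is a contradiction.

(Part (b)) Put

$$\rho=\max(0,\ d/D-D^{-1/3}),\qquad\alpha=\frac{\epsilon}{1/2-\kappa}\le1,\qquad k=\lceil\kappa D\rceil.$$

Choose $t$ and $p$ uniformly. An *informative* point $(u,s,v)$ is generated as follows. Take $u$ and $v$ uniformly, and take a bit $z$ equal to 1 with probability $\rho$. If $z=1$ set $s=p(u)$, and otherwise take $s$ uniformly. The distribution $P$ produces an informative point with probability $\alpha$, and $*$ otherwise. It suffices to bound the probability of success averaged over $t$ and $p$.

*Reduction to $k$ test points.* Generate informative points $x_j=(u_j,s_j,v_j)$ for $j=1,\dots,D$ in advance, with bits $z_j$ and labels $y_j$. Supply the learner's informative examples from this list in order, generating more if necessary. Let $\omega$ record the learner's coins and which of its examples are informative.

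Let $B$ be the event that at most $D-k$ of the examples are informative and the output errs on at most $(1-\kappa)k/2$ of the last $k$ points of the list. This event is determined by $(x,y,\omega)$.

The number of informative examples is binomial with mean $m\alpha\le(1-2\kappa)D$. By Chebyshev's inequality it exceeds $D-k$ with probability $o(1)$. When it does not, the last $k$ points are independent of the output, given $t$ and $p$. An output of error at most $\epsilon$ errs on an informative point with probability at most $1/2-\kappa$. So Hoeffding's inequality gives

$$\Pr[\text{error}\le\epsilon]\le\Pr[B]+e^{-k\kappa^2/2}+o(1).\tag{5}$$

*Removing the polynomial.* Let $Z$ be the set of $z\in\{0,1\}^D$ whose weight lies between $d-2D^{2/3}$ and $d$. Then $\Pr[z\notin Z]=o(1)$. This follows from Hoeffding's inequality if $\rho>0$, and from $0\in Z$ if $\rho=0$. A particular string of weight $j$ has probability $\rho^j(1-\rho)^{D-j}\le2^{-DH(j/D)}$. By the uniform continuity of $H$ and by (4),

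$$\max_{z\in Z}\Pr[z]\le2^{-DH(d/D)+o(D)}\le2^{b-D+o(D)}.\tag{6}$$

Consider an ideal experiment, with probabilities written $\Pr'$. The variables $t,z,\omega$ are as before, but the points $x_j$ are uniform on $K\times K\times\{0,1\}^b$ and independent of everything else. The labels are $y_j=\langle t,v_j\rangle\oplus z_j$. We extend the learner arbitrarily to samples inconsistent with the family.

The values of $p$ at up to $d$ distinct arguments are independent and uniform. So in the real experiment, given $(z,u,v,t,\omega)$ with $z\in Z$ and the $u_j$ distinct, the $s_j$ are independent and uniform, as in the ideal one. The real labels obey the ideal formula unless $z_j=0$ and $s_j=p(u_j)$ for some $j$. Such a coincidence, or a repeated $u_j$, has probability at most $D^2/|K|\le1/D$. Hence

$$\Pr[B]\le{\Pr}'[B\text{ and }z\in Z]+o(1).\tag{7}$$

*The ideal labels are well spread.* Let $\pi_x(y)$ be the ideal probability, given $x$, that $z\in Z$ and the labels are $y$. Take two independent pairs $(t,z)$ and $(t',z')$ with the same $x$. If $t\ne t'$, their label vectors coincide with probability $2^{-D}$ over the $v_j$. If $t=t'$, they coincide only when $z=z'$. By (6),

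$$\mathbf E_x\sum_y\pi_x(y)^2\le2^{-D}+2^{-b}\max_{z\in Z}\Pr[z]\le2^{-D+o(D)}.$$

Fix $x$ and $\omega$. If $B$ is possible at all, the output depends only on the first $D-k$ labels. Hoeffding's inequality for $k$ fair bits then shows that at most $2^De^{-k\kappa^2/2}$ label vectors produce $B$. By the Cauchy-Schwarz inequality,

$${\Pr}'[B\text{ and }z\in Z]\le\bigl(2^De^{-k\kappa^2/2}\cdot2^{-D+o(D)}\bigr)^{1/2}=o(1),$$

since $k\ge\kappa D$. Together with (5) and (7), this proves the claim. •

**Example:** Let $\delta$ be fixed and $d$ large. A learner that receives the theory needs $(1+o(1))d/\epsilon$ examples in the worst case, by Theorem 5 with $b=0$. If the theory has $o(d)$ bits, withholding it costs nothing to first order. If it has $d$ bits, withholding it raises the worst case to $(1+o(1))\Phi(d,d)/\epsilon$, where $\Phi(d,d)\approx2.20\,d$. •

### 4.1 An Open Problem

Theorem 3 compares the two mistake bounds of each individual family. Theorem 5 is exact for the worst family with given $d$ and $b$. One may ask for a sharp comparison for individual families under random examples as well.

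Let $\lambda(F)$ be the supremum over $m$ of $m+1$ times the optimal worst-case expected error after $m$ random examples. By symmetry of the sample, $\lambda(F)\le\mu(F)$. Does Theorem 3(b) hold with $\lambda$ in place of $\mu$ throughout? Our proof does not decide this, because Lemma 2 needs a guarantee on every set of points, while $\lambda$ controls only an average.

## 5. Conclusion

This paper sharpened Natarajan's theorem on background information to an exact tradeoff. A theory of $b$ bits can lower the optimal mistake bound of a family to $r$ only if that bound was at most $\Phi(r,b)$ to begin with, however many values the functions take. The same function gives, to first order, the worst-case number of random examples needed when the theory is withheld. A short theory may still save a great deal of computation, and Natarajan's questions on that subject are not addressed here.

## 6. References

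Aden-Ali, I., Cherapanamjeri, Y., Shetty, A., and Zhivotovskiy, N., (2023), "Optimal PAC Bounds Without Uniform Convergence", arXiv:2304.09167.

Asilis, J., Devic, S., Dughmi, S., Sharan, V., and Teng, S.-H., (2024), "Regularization and Optimal Multiclass Learning", Conference on Learning Theory, arXiv:2309.13692.

Brukhim, N., Carmon, D., Dinur, I., Moran, S., and Yehudayoff, A., (2022), "A Characterization of Multiclass Learnability", IEEE Symposium on Foundations of Computer Science.

Cesa-Bianchi, N., Freund, Y., Haussler, D., Helmbold, D., Schapire, R., and Warmuth, M., (1997), "How to Use Expert Advice", *Journal of the ACM*, Vol. 44.

Daniely, A., and Shalev-Shwartz, S., (2014), "Optimal Learners for Multiclass Problems", Conference on Learning Theory, arXiv:1405.2420.

Gao, P., and Qian, J., (2026), "A Minimax Optimal Leave One Out Bound for Bounded Losses", arXiv:2611.31972.

Han, T.S., (1978), "Nonnegative Entropy Measures of Multivariate Symmetric Correlations", *Information and Control*, Vol. 36.

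Hanneke, S., Meng, Q., Moran, S., and Shaeiri, A., (2026), "An Optimal Sauer Lemma Over k-ary Alphabets", arXiv:2604.12952.

Haussler, D., Littlestone, N., and Warmuth, M., (1994), "Predicting {0,1}-Functions on Randomly Drawn Points", *Information and Computation*, Vol. 115.

Impagliazzo, R., Levin, L., and Luby, M., (1989), "Pseudo-random Generation from One-way Functions", ACM Symposium on Theory of Computing.

Li, Y., Long, P.M., and Srinivasan, A., (2001), "The One-Inclusion Graph Algorithm is Near-Optimal for the Prediction Model of Learning", *IEEE Transactions on Information Theory*, Vol. 47.

Mathiasen, M.E., Qian, J., and Zhivotovskiy, N., (2026), "An Optimal Agnostic PAC Algorithm", arXiv:2608.06363.

Natarajan, B.K., (1987), "Two New Frameworks for Learning", Tech. Report CMU-RI-TR-87-25, Carnegie Mellon University.

Pabbaraju, C., (2026), "The Optimal Sample Complexity of Multiclass and List Learning", arXiv:2604.24749.

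Qian, J., and Xu, J., (2026), "Multiplicative Oracle Inequalities for Transductive Learning via Level-Set Aggregation", arXiv:2603.02043.

Sauer, N., (1972), "On the Density of Families of Sets", *Journal of Combinatorial Theory A*, Vol. 13.

Shamir, A., (1979), "How to Share a Secret", *Communications of the ACM*, Vol. 22.

Valiant, L.G., (1984), "A Theory of the Learnable", ACM Symposium on Theory of Computing.

Vovk, V., (1990), "Aggregating Strategies", Workshop on Computational Learning Theory.
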